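# Predicting the Max-Weight Fluid Trajectory of an Input-Queued Switch Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fluid model of an input-queued switch under Max-Weight scheduling is the subgradient flow of a piecewise linear convex function. It is non-expansive, follows finitely many line segments, and is insensitive to perturbations with a small integral. We ask whether this makes it easy to predict. The number of ports is part of the input, the arrival rates are feasible, and numbers are written in binary. We prove that deciding whether a given queue without arrivals is ever served is EXPTIME-complete. Deciding it under the promise of an additive gap is PSPACE-complete. Both lower bounds use critically loaded switches. In contrast, the final state can be found to within $\varepsilon$ times the norm of the initial state, in time polynomial in the input length and $1/\varepsilon$.

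## I. Introduction

We study the cost of predicting a piecewise constant subgradient system, in one of the best known cases: an input-queued switch under the Max-Weight policy [3], [4].

To see where the question comes from, let $\Phi$ be the maximum of finitely many affine functions, and consider the system $\dot x\in-\partial\Phi(x)$. Sharifnassab, Tsitsiklis, and Golestani [1] call it an FPCS system. They prove that each trajectory $x(\cdot)$ consists of finitely many straight pieces. They also prove that a trajectory $\tilde x(\cdot)$ with the same initial state, subject to a cumulative perturbation $U(\cdot)$, satisfies

$$\|\tilde x(t)-x(t)\|\le C\sup_{t'\le t}\|U(t')\|.\tag{1}$$

For Max-Weight networks, it follows that the actual queue lengths track a fluid trajectory [2]. One may therefore discard the noise and keep a single polygonal path. *Can one tell where this path goes without walking along it?*

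There are reasons to expect so. The flow is non-expansive, so it cannot amplify a small difference. It has no cycles. It ends at a minimizer of $\Phi$, and finding some minimizer is a linear program. Moreover, the schedules of a switch are just the matchings of a complete bipartite graph, so the system has no coefficients in which to write a computation.

We show that the answer depends on the precision required. Exact prediction is EXPTIME-complete, and thus takes exponential time unconditionally. Prediction to polynomially many bits is PSPACE-complete. Prediction to within a fraction $\varepsilon$ of the initial backlog takes time polynomial in the input length and $1/\varepsilon$. Both lower bounds come from an exact embedding. Every linear Skorokhod problem of the form defined in Section II, with a rational symmetric reflection matrix close enough to the identity, runs inside a switch of polynomial size.

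We know of no earlier hardness result for this fluid model. Reachability is undecidable for three-dimensional systems with piecewise constant derivatives [5], and bounded-precision or robust versions of reachability are PSPACE-complete for various classes of systems [6]–[8]. Those reductions design the dynamics, which need not be a convex gradient flow. In queueing, optimal network control is EXPTIME-complete [9], and stability under buffer priorities is undecidable [10]. There the reduction designs the routes of a multiclass network. In optimization, it is PSPACE-complete to predict the simplex method with Dantzig's rule [11], or online gradient descent [12].

The closest result in spirit is the EXPTIME-completeness of finite-horizon value iteration [13]. It also iterates a non-expansive piecewise linear map exponentially often, and keeps the computation in low-order digits. In that problem, however, the coefficients are chosen by the reduction and the iteration is driven from outside. A switch has to produce both by itself.

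Several ingredients are borrowed. The encoding of Turing machines follows [14], [15], and the use of iterated piecewise linear circuits follows [13]. Repeated frequency doubling is familiar from bad examples for network flow algorithms [16]. Our embedding adapts two ideas from circuit theory: the synthesis of diagonally dominant matrices [17], and the R–2R ladder.

Section II sets up the model, and Section III states the results. Section IV proves the embedding and the lower bounds, and Section V discusses consequences and open problems. A standard encoding and the upper bounds are in the appendices.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or of an array of queue lengths, and for the spectral norm of any other matrix. The unit vectors are $e_k$, and $x^+=\max(x,0)$. Relations between derivatives hold almost everywhere. We often use the fact that a non-negative Lipschitz function has zero derivative at almost every point where it vanishes.

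For a continuous function $f$, its *running maximum* is

$$\mathsf Mf(t)=\max_{0\le t'\le t}f(t')^+ .$$

The operator $\mathsf M$ increases neither Lipschitz constants nor uniform distances. We also use Skorokhod's reflection formula. Let $g$ and $y$ be continuous, with $y$ nondecreasing and $y(0)=0$. If $g+y\ge0$, and $y$ increases only when $g+y=0$, then

$$y=\mathsf M(-g).\tag{2}$$

### B. The Switch and Its Trajectories

A switch with $N$ ports has a queue $(i,j)$ for each input $i$ and output $j$. A *schedule* is a matching, that is, an $N\times N$ zero-one matrix with at most one 1 in each row and column. The convex hull $\mathcal K$ of the schedules is the set of non-negative matrices with row and column sums at most one.

Given arrival rates $\lambda\in\mathcal K$, let

$$\Phi(q)=\max_{\mu\in\mathcal K}\langle\mu-\lambda,q\rangle,\qquad F(q)=-\partial\Phi(q)=\lambda-\operatorname*{argmax}_{\mu\in\mathcal K}\langle\mu,q\rangle .$$

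The Max-Weight fluid model is the FPCS system $\dot q\in F(q)$; cf. [2]. A *perturbed trajectory* is a solution of

$$\tilde q(t)=q(0)+\int_0^t\zeta(t')\,dt'+U(t),\qquad \zeta(t)\in F(\tilde q(t)).$$

**Lemma 1** ([1, Section II-C and Lemma 2]). *An FPCS system is non-expansive, and has a unique trajectory from each initial state. The right derivative of the trajectory is the element of least norm of $F$ at the current state. It is piecewise constant, with finitely many changes, and its norm strictly decreases at each change.*

Since $\lambda\in\mathcal K$, the origin minimizes $\Phi$. Hence $\|q(t)\|\le\|q(0)\|$, and the trajectory comes to rest in finite time, at a point $q(\infty)$.

An *instance* consists of $N$, a rational $\lambda\in\mathcal K$, a rational $q(0)\ge0$, and a queue $(i,j)$ with $\lambda_{ij}=0$. Numbers are written in binary. The queue is *served* if $q_{ij}(\infty)<q_{ij}(0)$.

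### C. Orthant Systems

Our reductions pass through the following linear Skorokhod problem.

**Definition 1** (Orthant System). An *orthant system* is a pair $(R,s^0)$, where $R$ is a symmetric $d\times d$ matrix with $\|R-I\|\le1/2$, and $s^0\ge0$ is a vector with $s^0_1>0$. Its solution consists of Lipschitz functions $s,y,w$, with $y(0)=0$, such that

$$w(t)=y(t)-te_1,\qquad s=s^0+Rw\ge0,\qquad \dot y\ge0,\qquad s^T\dot y=0.\tag{3}$$

This is the subgradient flow of the function $s_1$, restricted to the orthant, in the inner product given by $R^{-1}$. The solution therefore exists and is unique [18, Theorem 3.1].

**Lemma 2** (Stopping). *We have $\|\dot w\|\le2$. The first time $T_*$ at which $s_1=0$ lies in $[\frac23s_1^0,\,2s_1^0]$. Up to this time $w_1(t)=-t$, and after it $s$ and $w$ are constant.*

*Proof.* Since $\dot y^T\dot s=0$, we have $\dot w^TR\dot w=-e_1^TR\dot w=-\dot s_1$. The Cauchy–Schwarz inequality gives $\dot w^TR\dot w\le R_{11}\le3/2$, so $\|\dot w\|^2\le3$. While $s_1>0$ we have $\dot w_1=-1$, and hence $1/2\le-\dot s_1\le3/2$. Once $s_1=0$, the choice $\dot y=e_1$ solves (3). ∎

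## III. Main Results

**Theorem 1** (Exact Prediction). *Deciding whether the queue in a given instance is served is EXPTIME-complete. It remains so when $q(0)$ is integer and $\lambda$ is doubly stochastic, with entries that are multiples of $1/(4N)$.*

**Theorem 2** (Approximate Prediction).

*(a) Under the promise that either $q_{ij}(\infty)=q_{ij}(0)$ or $q_{ij}(\infty)\le q_{ij}(0)-1$, deciding which holds is PSPACE-complete, also with the restrictions in Theorem 1.*

*(b) The reduction in part (a) also outputs an integer $T\ge(100N)^{15}$ with the following property. For every perturbed trajectory with $\sup_{t\le T}\|U(t)\|\le T^{2/3}$, the queue is served if and only if $\tilde q_{ij}(T)<q_{ij}(0)-\frac12T^{9/10}$.*

*(c) Given an instance of length $L$ and $\varepsilon\in(0,1)$, a point within distance $\varepsilon\|q(0)\|$ of $q(\infty)$ can be computed in time polynomial in $L$ and $1/\varepsilon$, and in space polynomial in $L$ and $\log(1/\varepsilon)$.*

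The lower bounds rely on the next result.

**Theorem 3** (Exact Embedding). *There is a constant $L_0$ with the following property. Let $(R,s^0)$ be a rational orthant system of encoding length at most $L$, where $L\ge L_0$. Suppose that each row of $R-I$ has absolute sum at most $L^{-13}$. In time polynomial in $L$, one can construct:*

- *a switch with $N$ ports and a rational initial state $q(0)\ge0$;*
- *a doubly stochastic $\lambda$ whose entries are multiples of $1/(4N)$;*
- *for each $k=2,\dots,d$, a queue without arrivals whose length at time $t$ is its initial length minus $y_k(t/(4N))$.*

*This switch is at rest from time $4NT_*$ on.*

The main difficulty in Theorem 1 is that no error can be tolerated. The dynamics never amplify, so a signal that passes through exponentially many steps may become doubly exponentially small. The clock that drives these steps is enormously larger, and none of its motion may leak into the signal. In addition, the symmetry of $R$ means that every component acts back on the components that drive it. We therefore need a computing mechanism that is exactly independent of the timing of its clock, and an embedding that preserves exact cancellations.

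## IV. Proof

Subsection IV-A proves Theorem 3, after which we work only with orthant systems. Subsection IV-B builds a clock. Subsection IV-C attaches to it a register that simulates a Turing machine exactly. Subsection IV-D evaluates quantified formulas with signals that are only singly exponentially small. Subsection IV-E assembles the results.

### A. Embedding an Orthant System in a Switch

Consider a simple graph with $n$ disjoint *terminal pairs* $\{u_k,u_k'\}$, each consisting of two non-adjacent vertices. For $c\in\mathbb R^n$, define vertex potentials $\pi$ by

$$2\pi_u+\sum_{v\sim u}(\pi_u+\pi_v)=\begin{cases}c_k,&u\in\{u_k,u_k'\},\\0,&u\text{ not a terminal.}\end{cases}\tag{4}$$

The equation at a vertex with the largest $|\pi_u|$ shows that

$$\|\pi\|_\infty\le\|c\|_\infty/2.\tag{5}$$

In particular, (4) has a unique solution. The graph *realizes* a nonsingular matrix $M$ if, for all $c$, both vertices of the $k$th pair have potential $(M^{-1}c)_k$.

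**Lemma 3** (Realization). *Let $D$ be a symmetric $n\times n$ matrix with entries in $2^{-b}\mathbb Z$, where $b\ge1$. Suppose that $|D_{kl}|\le1$ for $k\ne l$, and that $D_{kk}\ge80nb$. A graph that realizes $2I+\frac83D$ can be built in time polynomial in $n$, $b$, and $\max_kD_{kk}$.*

*Proof.* A *wire* of length $\ell\ge2$ from pair $k$ to pair $l$ consists of $\ell$ groups of four new vertices. Consecutive groups are completely joined. The first group is completely joined to pair $k$, and the last to pair $l$. When $k=l$, we call the wire a loop.

Give the two pairs potentials $\phi_k$ and $\phi_l$, and give group $j$ the potential

$$\psi_j=-\tfrac13\big[(-\tfrac12)^{j-1}\phi_k+(-\tfrac12)^{\ell-j}\phi_l\big].$$

Equation (4) reads $10\psi_j+4\psi_{j-1}+4\psi_{j+1}=0$ in an inner group, and $8\psi_1+4\psi_2+2\phi_k=0$ in the first group. Both hold, and the last group is symmetric. At either vertex of pair $k$, this end of the wire contributes

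$$4(\phi_k+\psi_1)=\tfrac83\big(\phi_k+(-\tfrac12)^\ell\phi_l\big)$$

to the left side of (4). So in a graph made of wires, the terminal equations take the form $(2I+\frac83D')\phi=c$. A wire with $k\ne l$ adds $1$ to $D'_{kk}$ and $D'_{ll}$, and adds $(-\frac12)^\ell$ to $D'_{kl}$ and $D'_{lk}$. A loop adds $2(1+(-\frac12)^\ell)$ to $D'_{kk}$. We now choose the wires so that $D'=D$.

Each number $\pm2^{-i}$, $i\ge0$, is the sum of four copies of $(-\frac12)^{i+2}$ or of eight copies of $(-\frac12)^{i+3}$. Hence every element of $2^{-b}\mathbb Z\cap[-1,1]$ is a sum of at most $8(b+1)$ terms $(-\frac12)^\ell$ with $2\le\ell\le b+3$. This produces the off-diagonal entries, and leaves a deficit $2\delta_k\ge64b$ in the $k$th diagonal entry.

At most $8(b+2)$ loops produce the fractional part of $\delta_k$. What remains of $\delta_k$ is then an integer, which is at least $32b-8(b+2)\ge8$. Three loops of lengths $2,3,3$ reduce it by $3$, and four loops of length $2$ reduce it by $5$. Every integer from $8$ on is a sum of threes and fives. ∎

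**Lemma 4** (Synthesis). *Under the assumptions of Theorem 3, one can construct in polynomial time a graph with $n\ge d$ terminal pairs, and a rational $\gamma\in[1,4]$, such that for every $w\in\mathbb R^d$ the potentials for $c=(w,0)$ satisfy*

$$w_k+\pi_{u_k}+\pi_{u'_k}=\gamma(Rw)_k,\qquad k=1,\dots,d.\tag{6}$$

*Proof.* Let $\omega=L^{-13}$, and let $Q\le2^L$ be a common denominator of $R$. Choose $\gamma_1\in[1+2\omega,1+3\omega]$ to be an integer multiple of $Q2^{-2L}$. The matrix $V=\gamma_1R-I$ has entries in $2^{-2L}\mathbb Z$ and absolute row sums at most $5\omega$. It is diagonally dominant with non-negative diagonal, because $\gamma_1(1-\omega)\ge1$.

Thus $V$ is a non-negative combination of at most $d^2\le L$ matrices $vv^T$, where $v=e_k$ or $v=e_k\pm e_l$. Each coefficient is a sum of at most $2L$ powers of two, and each such power is the sum of one or two squares of elements of $2^{-L}\mathbb Z$. Therefore $V=E_0E_0^T$, where $E_0$ has at most $4L^2$ columns and entries in $2^{-L}\mathbb Z$.

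Choose an integer $j$ for which $\alpha=2\cdot4^j-2$ lies in $[L^4,5L^4]$. Let $E=2^jE_0$, and

$$M=\alpha\begin{pmatrix}I&E\\E^T&I+E^TE\end{pmatrix}=\alpha\begin{pmatrix}I&0\\E^T&I\end{pmatrix}\begin{pmatrix}I&E\\0&I\end{pmatrix}.$$

We have $\|E\|^2=4^j\|V\|\le15L^{-9}$, so $\alpha\|E\|\le1$ for large $L$. Hence $D=\frac38(M-2I)$ satisfies the assumptions of Lemma 3, with $n\le5L^2$ and $b=2L+3$. Take a graph that realizes $M$.

The upper left block of $M^{-1}$ is $(I+EE^T)/\alpha$. The left side of (6) is therefore the $k$th entry of

$$w+\frac2\alpha(I+EE^T)w=\frac{\alpha+2}{\alpha}(I+V)w=\frac{\alpha+2}{\alpha}\gamma_1Rw.\qquad∎$$

*Proof of Theorem 3.* Index both the inputs and the outputs by the $N$ vertices of the graph in Lemma 4. Call the queue $(u,v)$ *ordinary* if $u=v$ or $u\sim v$. For $k\le d$, the queues $(u_k,u_k')$ and $(u_k',u_k)$ have *type $k$*. All other queues are *unused*.

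Let $\lambda_{uv}=1/(2N)$ if $u\sim v$. Give the two queues of type 1 the rate $1/(4N)$, and give all other off-diagonal queues the rate zero. Choose the diagonal so that $\lambda$ is doubly stochastic. Its entries are then at least $1/2$.

Let $\Theta=4\max_ks_k^0$. In what follows, $s$, $y$, and $w$ are evaluated at time $t/(4N)$, and $\pi$ solves (4) with $c=(w,0)$. Define

$$q_{uv}(t)=\begin{cases}\Theta+\pi_u+\pi_v,&(u,v)\text{ ordinary},\\ \Theta-\gamma s_k^0-w_k,&(u,v)\text{ of type }k,\\0,&(u,v)\text{ unused}.\end{cases}$$

Then $q(0)\ge0$. We verify that $q(\cdot)$ is a trajectory, which suffices by uniqueness.

Let $\mu=\lambda-\dot q$. By (4), the row and column sums of $q$ are constant, so those of $\mu$ equal one. By (5) and Lemma 2, each $\pi_u$ changes at rate at most $1/(4N)$. Hence $\mu\ge0$ on ordinary queues. On queues of type $k$, $\mu$ equals $\dot y_k/(4N)\ge0$, and on unused queues it vanishes. Thus $\mu$ is doubly stochastic.

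Assign to input $u$ and to output $u$ the price $\Theta/2+\pi_u$. It is non-negative, because $\|w\|_\infty\le2T_*\le\Theta$. Consider the excess of the two prices of a queue over its length. It is zero for ordinary queues and non-negative for unused ones. For queues of type $k$ it equals $\gamma s_k$, by (6).

Every element of $\mathcal K$ therefore has weight at most the sum of all prices. By (3), $\mu$ is supported on queues with zero excess, so it attains this bound. Hence $\dot q\in F(q)$. The remaining assertions follow from the formula for $q$ and Lemma 2. ∎

### B. Building a Clock

**Definition 2** (Circuit). A *circuit* with $m$ gates is a list of functions $z_1(t)=t$ and

$$z_k=\mathsf Mf_k,\qquad f_k=b_k+\sum_{j<k}a_{kj}z_j,\qquad k=2,\dots,m,$$

with rational coefficients and $b_k\le0$. A *signal* is a rational affine function of the gates.

If $f$ is a signal, then one more gate makes $\mathsf Mf$ a signal. When $f(0)>0$, we use $\mathsf Mf=f(0)+\mathsf M(f-f(0))$.

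A circuit is feed-forward, whereas the matrix of an orthant system is symmetric. Scaling the gates makes the feedback small. Fix a horizon $H\ge1$. Let $A$ be an upper bound on $H$, on all $|b_k|$, and on $\sum_{k,j}|a_{kj}|$. Let $B=(2A)^{m+1}$, and take $0<\epsilon\le1/(12B)$. Define a symmetric matrix $C$ with unit diagonal, and a vector $s^0$, by

$$C_{k1}=a_{k1}\epsilon^{k-1},\qquad C_{kj}=-a_{kj}\epsilon^{k-j}\quad(2\le j<k),\qquad s_1^0=H/2,\qquad s_k^0=-b_k\epsilon^{k-1},\tag{7}$$

for $k\ge2$. By Lemma 2, every orthant system with $s_1^0=H/2$ has $T_*\in[H/3,H]$.

**Lemma 5** (Small Feedback). *Suppose that the first $m$ coordinates of an orthant system have the initial values in (7) and satisfy*

$$s_k=s_k^0+\sum_{j\le m}C_{kj}w_j+\xi_k,\qquad|\xi_k|\le\epsilon^m,\qquad k=2,\dots,m.$$

*Then, on $[0,T_*]$, we have $y_k=\epsilon^{k-1}\mathsf M\hat f_k$ for continuous functions $\hat f_k$ with $|\hat f_k-f_k|\le1/4$.*

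*Proof.* Let $\hat z_1=t$, and $\hat z_k=\epsilon^{1-k}y_k$ for $k\ge2$. Then $\epsilon^{1-k}s_k=\hat z_k-\hat f_k$, where

$$\hat f_k=b_k+\sum_{j<k}a_{kj}\hat z_j+\Big[\sum_{j>k}a_{jk}\epsilon^{2(j-k)}\hat z_j-\epsilon^{1-k}\xi_k\Big].$$

By (2), $\hat z_k=\mathsf M\hat f_k$. Let $\Delta$ be the supremum of $|\hat f_k-f_k|$ over $k$ and $t\le T_*$, and let $\eta$ be that of the absolute value of the bracket. Induction on $k$ gives $|z_k|\le(2A)^m$ and $\Delta\le(2A)^m\eta$. Also, $\eta\le\epsilon^2A((2A)^m+\Delta)+\epsilon$. Therefore $\Delta\le B\epsilon^2(B+\Delta)+B\epsilon$, which implies $\Delta\le3B\epsilon\le1/4$. ∎

From now on, $H$ is a power of two. Let $\Lambda_\tau(t)$ be the distance from $t$ to $\tau\mathbb Z$.

**Lemma 6** (Frequency Doubling). *For any rational $a\ge0$, the functions $\Lambda_\tau((t-a)^+)$, for $\tau=2,4,\dots,2H$, agree on $[0,H]$ with signals of a circuit that has $O(\log H)$ gates.*

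*Proof.* On $[0,H]$ we have $\Lambda_{2H}(t)=t$. The other waves follow from the identity

$$\Lambda_{\tau/2}=t-\tfrac12\mathsf M(t-3\Lambda_\tau)-\tfrac12\mathsf M(t+3\Lambda_\tau-\tau).$$

To verify it, note that both running maxima equal $i\tau$ at time $i\tau$. During the next period, the first has slope 4 on the last quarter and is otherwise constant. The second has slope 4 on the second quarter and is otherwise constant. So the right side has slopes $1,-1,1,-1$ on the four quarters. For the shift, replace $t$ throughout by $(t-a)^+=\mathsf M(t-a)$. ∎

Let $P$ be a power of two with $4\le P\le H$. For $i\ge1$, the $i$th *window* is the closed interval of radius $1/4$ centered at $P/2+i$. Its *phase* is the number $p\in\{1,\dots,P\}$ congruent to $i$ modulo $P$.

**Lemma 7** (Clock). *There is a circuit with $m=O(P\log H)$ gates, including gates $k_1,\dots,k_P\geq 2$, for which the following holds under the assumptions of Lemma 5. The function $y_{k_p}$ increases only in windows of phase $p$. It increases by at least $2\epsilon^{m-1}$ in each such window contained in $[0,T_*]$.*

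*Proof.* Give gate $k_p$ the input

$$f(t)=t-12P\Big(\frac P2-\Lambda_P\big((t-p)^+\big)\Big).$$

The expression in parentheses is the distance from $t$ to the nearest center of a window of phase $p$, truncated at $P/2$. At such a center $f(t)=t$, and this is the maximum of $f$ on the window. The first center is at most $3P/2$, so $\mathsf Mf(t)\ge t-3P/2$ at all times.

Outside these windows, $f(t)\le t-3P\le\mathsf Mf(t)-6$. Thus $\mathsf Mf$ is constant there. It increases by $P/2+p\ge3$ in the first window of phase $p$, and by $P$ in each later one. Changing $f$ by at most $1/4$ keeps it strictly below its running maximum outside the windows, and reduces each increment by at most $1/2$. ∎

### C. Exact Computation with Vanishing Signals

**Definition 3** (Cyclic Program). A *cyclic program* has layers of nodes $\mathcal L_1,\dots,\mathcal L_P$, indexed modulo $P$, where $P\ge4$ is a power of two. Each node is labelled positive or negative. A node of $\mathcal L_{p+1}$ has a set of inputs in $\mathcal L_p$, of which at most one is negative. Its value is

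$$\big(\text{sum of its positive inputs}-\text{its negative input, if any}\big)^+ .$$

Starting from non-negative values on $\mathcal L_1$, a *round* evaluates $\mathcal L_2,\dots,\mathcal L_P,\mathcal L_1$ in this order.

**Lemma 8.** *For every language in EXPTIME, there are a cyclic program, a polynomial $h$, and a node $a\in\mathcal L_1$ whose only input is positive, with the following property. From a word of length $n$, one can compute in polynomial time rational initial values, with value zero at $a$. If the word is in the language, then $a$ is positive after one of the first $2^{h(n)}$ rounds. Otherwise, $a$ is zero after every round.*

The proof is in Appendix A. We now run such a program inside an orthant system. In Propositions 1 and 2, $\epsilon$ can be any power of two below a threshold $2^{-\mathrm{poly}(n)}$, where $n$ is the input length. The orthant system is constructed in time polynomial in $n$ and $\log(1/\epsilon)$, and the absolute row sums of $R-I$ are at most $2^{\mathrm{poly}(n)}\epsilon$.

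**Proposition 1.** *Fix a language in EXPTIME. From any word, one can construct an orthant system and a coordinate $o\ne1$, such that $y_o(\infty)>0$ if and only if the word is in the language.*

*Proof.* Take the program of Lemma 8, and let $r$ be its number of nodes. Take the clock of Lemma 7, with $H$ the smallest power of two that is at least $3P(2^{h(n)}+1)$. Then the windows of the first $2^{h(n)}$ rounds lie in $[0,H/3]$. We assume that $\epsilon\le1/(10(r+1))$.

Let $Y$ be the symmetric $r\times r$ matrix with unit diagonal defined as follows. If $j$ is an input of $k$, then $Y_{kj}=Y_{jk}=\pm\epsilon$, with the sign given by the label of $j$. All other entries are zero. For each phase $p$, define a vector $\nu^p$ by

$$\nu_k^p=\begin{cases}0,&k\in\mathcal L_{p+1},\\2,&k\notin\mathcal L_{p+1},\ k\text{ positive},\\1,&k\notin\mathcal L_{p+1},\ k\text{ negative}.\end{cases}$$

Let $\Gamma$ be the $r\times m$ matrix whose column $k_p$ is $\epsilon\nu^p$, for each $p$, and whose other columns are zero. With $C$ as in (7) and $G=Y^{-1}$, let

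$$R=\begin{pmatrix}C+\Gamma^TG\Gamma&-\Gamma^TG\\-G\Gamma&G\end{pmatrix}.$$

The first $m$ coordinates form the clock, and the others form the register. Write $s=(s^{\rm c},x)$ and $w=(w^{\rm c},y^{\rm r})$. Initialize the clock as in (7). Let $x^0$ be zero outside $\mathcal L_1$, and on $\mathcal L_1$ a positive multiple of the initial values of the program, with $\|x^0\|\le\epsilon^m/2$. The equation $s=s^0+Rw$ is equivalent to

$$Y(x-x^0)=y^{\rm r}-\Gamma w^{\rm c},\tag{8}$$

$$s^{\rm c}=s^{\rm c}(0)+Cw^{\rm c}-\Gamma^T(x-x^0).\tag{9}$$

We first check that the register does not disturb the clock. By (8),

$$\frac{d}{dt}\,x^TYx=-2x^T\Gamma\dot w^{\rm c}\le0,$$

because $x\ge0$, $\Gamma\ge0$, and $w_{k_p}=y_{k_p}$ is nondecreasing. Hence $\|x(t)\|\le2\|x^0\|\le\epsilon^m$. Each entry of the last term in (9) is then at most $3\sqrt r\,\epsilon^{m+1}\le\epsilon^m$ in absolute value. So Lemmas 5 and 7 apply.

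During a window of phase $p$, let $u=\epsilon y_{k_p}$. Equation (8) becomes $Y\dot x=\dot y^{\rm r}-\nu^p\dot u$. Between windows, the same equation holds with $\dot u=0$. If $x_k=0$, then $\dot x_k=0$. If $x_k>0$, then

$$\dot x_k=-\nu_k^p\dot u-\sum_{j\ne k}Y_{kj}\dot x_j .$$

The off-diagonal absolute row sums of $Y$ are at most $1/10$, so $\|\dot x\|_\infty\le\frac{20}9\dot u$. Consequently,

$$|\dot x_k+\nu_k^p\dot u|\le\dot u/4\qquad\text{whenever }x_k>0.\tag{10}$$

In particular, the register does not move between windows.

**Claim.** *Suppose that $x$ is supported on $\mathcal L_p$ at the start $t_0$ of a window of phase $p$. If the window ends by time $T_*$, then at its end $x$ is supported on $\mathcal L_{p+1}$. There it equals $\epsilon$ times the values that the program computes from $x(t_0)$. In any case, the only nodes that can increase during the window are nodes of $\mathcal L_{p+1}$ with a positive input $j$ such that $x_j(t_0)>0$.*

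*Proof of Claim.* By (10), each node outside $\mathcal L_{p+1}$ decreases at rate at least $\frac34\dot u$ while it is nonzero. So the nodes outside $\mathcal L_p\cup\mathcal L_{p+1}$ stay at zero. In a complete window $u$ increases by at least $2\epsilon^m$, and therefore all nodes of $\mathcal L_p$ reach zero.

Let $k\in\mathcal L_{p+1}$. Its only neighbors in $Y$ that can be nonzero are its inputs. Row $k$ of (8) gives

$$x_k(t)=g(t)+y_k(t)-y_k(t_0),\qquad g(t)=\sum_{j\in\mathcal L_p}Y_{kj}\big(x_j(t_0)-x_j(t)\big).$$

As long as some positive input of $k$ is nonzero, (10) gives $\dot g\ge\epsilon(\frac74-\frac54)\dot u\ge0$. Once all positive inputs have vanished, $\dot g\le0$. Thus $g$ starts at zero, is first nondecreasing, and is then nonincreasing. For such a function, (2) yields $x_k=g^+$. At the end of a complete window,

$$x_k=\Big(\sum_{j\in\mathcal L_p}Y_{kj}x_j(t_0)\Big)^+,$$

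as required. If all positive inputs are zero at $t_0$, then $g\le0$ and $x_k$ stays at zero. ∎

The outcome in the Claim does not depend on the shape of $u(\cdot)$, which is why the errors of the clock do not enter the register. The program is positively homogeneous, so the register follows it exactly, up to a positive factor, for at least $2^{h(n)}$ rounds. If the word is in the language, then $x_a$ becomes positive. Otherwise, the only input of $a$ is zero at the start of every window of phase $P$. The last part of the Claim then shows that $x_a$ is identically zero.

It remains to add a detector. Enlarge the register by a node $o$, with $x_o^0=0$, $Y_{oo}=1$, $Y_{oa}=Y_{ao}=\epsilon$, no other couplings, and a zero row in $\Gamma$. Form $R$ as before. The new row of (8) is

$$x_o+\epsilon x_a=y_o .$$

If $x_a\equiv0$ in the original system, then appending $x_o=y_o=0$ solves the enlarged one. Conversely, suppose that $y_o\equiv0$ in the enlarged system. Then $x_o\equiv x_a\equiv0$, and the other coordinates solve the original system. By uniqueness, $y_o(\infty)>0$ exactly when the word is in the language. ∎

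### D. Computation with a Gap

The amount of service in Proposition 1 can be doubly exponentially small. To obtain a gap, we use circuits alone.

Consider a formula $\forall X_n\exists X_{n-1}\cdots\forall X_2\exists X_1\,\psi$, where $n$ is even and $\psi$ is a conjunction of $K$ clauses with at most three literals each. Deciding its truth is PSPACE-complete [19].

**Proposition 2.** *From such a formula, one can construct an orthant system of dimension $m$ with $T_*\le2^{n+3}$, such that $y_m(\infty)=0$ if the formula is true, and $y_m(\infty)\ge\epsilon^{m-1}/4$ if it is false.*

*Proof.* Let $T_0=2^{n+1}$ and $H=4T_0$. Number the assignments $i=1,\dots,2^n$, so that $X_j$ is the $j$th least significant binary digit of $i-1$. Let $V_0(i)$ be the number of clauses violated by assignment $i$, and let

$$V_{j+1}(i)=\max\{K-V_j(2i-1),\,K-V_j(2i)\}.$$

All these numbers lie in $\{0,\dots,K\}$, and $V_n(1)=\max_{X_n}\min_{X_{n-1}}\cdots\max_{X_2}\min_{X_1}V_0$. So the formula is true exactly when $V_n(1)=0$.

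We construct signals $u_j$, with Lipschitz constants $\kappa_j$ on $[0,H]$, such that

$$u_j(0)\in[0,K],\qquad u_j(2^{j+1}i)=V_j(i),\quad i=1,\dots,2^{n-j}.\tag{11}$$

On $[2i-2,2i]$, the signals $(t-\Lambda_{2^{j+1}})/2$ and $(t+\Lambda_{2^{j+1}})/2$ have slopes $X_j$ and $1-X_j$, respectively. We associate them with these two literals. For a given clause, let $g$ be $-\Lambda_2$ minus the sum of the signals of its literals. If $k$ of these literals are true, then $g$ has slope $-1-k$ on the first half of the interval, and slope $1-k$ on the second half.

By induction on $i$, the reflected signal $g+\mathsf M(-g)$ is zero at time $2i-1$, and equals $(1-k)^+$ at time $2i$. The sum $u_0$ of the reflected signals over all clauses satisfies (11), with $\kappa_0=4K$.

Given $u_j$, let $\tau=2^{j+1}$, and define

$$\Psi=\frac K{2\tau}(t+\Lambda_{2\tau}),\qquad f=K-u_j+\Psi-(\kappa_j+K)\Lambda_\tau,\qquad u_{j+1}=\mathsf Mf-\Psi .$$

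The function $\Psi$ is $K$-Lipschitz, and $\Psi(\tau i)=K\lceil i/2\rceil$. Because of its last term, $f(t)$ is at most the value of $f$ at a multiple of $\tau$ nearest to $t$. Hence

$$\mathsf Mf(2\tau i)=\max_{0\le i'\le2i}\big(K-u_j(\tau i')+K\lceil i'/2\rceil\big).$$

The terms with $i'\in\{2i-1,2i\}$ are at least $Ki$, and the others are at most $Ki$. Also, $u_{j+1}(0)=K-u_j(0)$. So (11) holds for $u_{j+1}$, with $\kappa_{j+1}=2\kappa_j+3K$. All coefficients have polynomial length.

The last gate has the input

$$f_m=u_n-\tfrac12-\kappa_n|t-T_0|,$$

where $|t-T_0|=2\mathsf M(t-T_0)-(t-T_0)$ is a signal. We have $f_m(0)\le0$. The maximum of $f_m$ on $[0,H]$ is $V_n(1)-\frac12$, and it is attained at $T_0<H/3$. Take the orthant system $(C,s^0)$ in (7), and apply Lemma 5 with $\xi=0$. ∎

### E. Completing the Proofs of the Theorems

In either proposition, let $\epsilon=2^{-\beta}$. The encoding length is polynomial in $\beta$ and the input length, while the absolute row sums of $R-I$ decay exponentially in $\beta$. So the assumptions of Theorem 3 hold when $\beta$ is a sufficiently large polynomial in the input length.

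Multiplying $q(0)$ by an integer $\varrho\geq 1$ replaces the trajectory by $\varrho q(t/\varrho)$. We can therefore make $q(0)$ integer. Proposition 1 and Theorem 3 now give the lower bound in Theorem 1.

For Theorem 2, use Proposition 2 instead. After scaling, the switch is at rest by the time $T=4NH\varrho$. The designated queue receives either no service or at least $\varrho\epsilon^{m-1}/4$. We can choose $\varrho$, of polynomial length, so that this gap is at least $T^{9/10}$ and $T\ge(100N)^{15}$. Since PSPACE is closed under complement, this proves the lower bound in part (a).

For part (b), let $\theta=T^{2/3}$ and $v=\tilde q-U-q$. Convexity gives $\langle\zeta-\dot q,\tilde q-q\rangle\le0$, and we have $\|\zeta-\dot q\|\le2\sqrt N$. Hence $\frac d{dt}\|v\|^2\le4\sqrt N\theta$, and

$$\|\tilde q(T)-q(T)\|\le\theta+2N^{1/4}\sqrt{\theta T}<\tfrac12T^{9/10}.$$

This proves part (b). Part (c) and the two membership statements are proved in Appendix B. ∎

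## V. Discussion

The bound (1) says that the fluid trajectory is an accurate substitute for a perturbed one. Our results say that this substitute can itself be intractable, even for a switch.

### A. Implications

By Theorem 1 and the time hierarchy theorem, there is a $\delta>0$ such that no algorithm decides all instances of length $L$ in time $O(2^{L^\delta})$. Thus no polynomial-time shortcut can replace following the trajectory one segment at a time. The number of segments, shown to be finite in [1], can be $2^{N^{\Omega(1)}}$ for a switch, because the clock queues are served on that many separate intervals. It never exceeds $2^{N^2+2N}$; see Appendix B.

The computation in Theorem 1 uses signals far smaller than any realistic noise, but that in Theorem 2 does not. Consider the discrete-time switch with independent Bernoulli arrivals of rates $\lambda$ and any tie-breaking rule. Its state, held constant within each slot, is a perturbed trajectory. The perturbation is the centered cumulative arrival process, plus a term of norm at most $2\sqrt N$. By Kolmogorov's inequality, it stays below $T^{2/3}$ up to time $T$ with probability at least $1-4NT^{-1/3}$. So the stochastic switch also decides the quantified formula, with probability above $0.99$.

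### B. Generalizations and Limits

The lower bounds extend to every class of Max-Weight networks that contains the input-queued switches. They also hold for the state at a given time written in binary, since our instances are at rest by a known time.

They do need the number of ports to grow. For fixed $N$, the algorithm in Appendix B runs in polynomial time. The lower bound in Theorem 2(a) also needs large initial queues: by part (c), that problem is in P when $q(0)$ is polynomially bounded.

### C. Some Open Problems

1. Our reductions use the zero pattern of $\lambda$. Is it still hard to predict $q(t)$ at a given time when the arrival rates are uniform, or when there are no arrivals?
2. The register uses couplings of both signs. What is the complexity of prediction for order-preserving FPCS systems, such as the total variation flow on a graph?
3. Can the trajectory of an $N$-port switch have $2^{\Omega(N^2)}$ segments?

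## Appendix A. Proof of Lemma 8

Take a one-tape Turing machine that decides the language in at most $2^{h(n)}$ steps, and that leaves halting configurations unchanged. Let $b$ be twice the size of its alphabet. Represent the symbols by the even digits in base $b$, with the blank represented by $0$.

Encode a configuration as a point $\chi\in\mathbb R_+^3$. Its first coordinate is the number of the state. The other two are the base-$b$ fractions that list, starting at the head, the cells to the left of the head and the remaining cells.

The state and the two leading digits $c,c'$ place $\chi$ in a box

$$\{\text{state}\}\times\Big[\frac cb,\frac{c+1}b\Big]\times\Big[\frac{c'}b,\frac{c'+1}b\Big].$$

Distinct boxes are at $\ell_1$-distance at least $1/b$. On box $i$, the next configuration is a rational affine function $A_i(\chi)$. Append to $A_i$ a fourth coordinate, equal to 1 if the next state is accepting and to 0 otherwise.

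The $\ell_1$-distance $d_i(\chi)$ from box $i$ is a sum of six positive parts of affine functions. For a large enough integer $K$, the map

$$\chi\mapsto\sum_i\big(A_i(\chi)-Kd_i(\chi)\big)^+,$$

taken coordinatewise, gives the next configuration and its acceptance bit. Replace the constant 1 by an additional variable, which is mapped to itself. Multiply all outputs by a common positive integer to clear the denominators. The resulting map is positively homogeneous, and performs one step of the machine up to a positive factor.

This map is built from positive parts of integer combinations of non-negative quantities. Each of these has the form $(\text{sum}-\text{sum})^+$, and so can be computed by copying, adding, and taking the positive part of one difference. Insert copy nodes to make the computation layered, with depth a power of two that is at least four, and with a last layer consisting of copies. Identify the output layer with the input layer. Finally, duplicate each node, so that one copy serves as a positive input and the other as a negative input.

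Let $a$ be a node of $\mathcal L_1$ that carries the acceptance bit. The initial values are the constant 1, the initial configuration, and acceptance bit 0. They have polynomial length. ∎

## Appendix B. Upper Bounds

Let $L$ be the length of the instance. The polytope $\mathcal K$ is described by $N^2+2N$ inequalities, so it has at most $2^{N^2+2N}$ faces. By Lemma 1, the right derivative of the trajectory is $\lambda$ minus the projection of $\lambda$ on a face. Such a projection solves a convex quadratic program. It therefore has polynomial length, and can be computed in polynomial time once the face is known [21]. No derivative is used on two different segments, so there are at most $2^{N^2+2N}$ segments.

*Membership in EXPTIME.* At the start $q$ of a segment, find the maximizing face by listing all schedules, and compute the derivative $v$. If $v=0$, stop.

Otherwise, the segment ends at the first kink of the function $t\mapsto\Phi(q+tv)$ on $t>0$. Indeed, before that kink the maximizing face is constant, and the derivative cannot remain $v$ after it because $\frac d{dt}\Phi(q(t))=-\|\dot q(t)\|^2$. The endpoint is

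$$q+\frac{\langle\sigma-\sigma',q\rangle}{\langle\sigma'-\sigma,v\rangle}\,v,$$

for two schedules $\sigma,\sigma'$ that can be found by enumeration. This is a linear function of $q$ with coefficients of polynomial length. The length of the state thus grows by a polynomial amount per segment, and $q(\infty)$ is computed exactly in time $2^{\mathrm{poly}(L)}$.

*Proof of Theorem 2(c).* Assume that $q(0)\ne0$. Homogeneity gives $\frac d{dt}\frac12\|q\|^2=-\Phi(q)$. Since $\Phi\ge0$ and the speed is nonincreasing, we have $\Phi(q(t'))\ge(t-t')\|\dot q(t)\|^2$ for $t'\le t$. Integrating over $t'$ yields

$$\|\dot q(t)\|\le\|q(0)\|/t.\tag{12}$$

Nonzero speeds are at least $2^{-\mathrm{poly}(L)}$. Hence the trajectory is at rest by the time $2^{\mathrm{poly}(L)}\|q(0)\|$.

Let $J_h=(I+h\,\partial\Phi)^{-1}$. This map is non-expansive, and

$$J_h(q)=q+h\big(\lambda-\Pi_{\mathcal K}(\lambda+q/h)\big),$$

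where $\Pi_{\mathcal K}$ is the Euclidean projection. So it is computable in polynomial time. The Crandall–Liggett estimate [20] states that $k$ applications of $J_{t/k}$ to a point approximate its flow for time $t$, with error at most $2t/\sqrt k$ times the speed at that point. Together with (12), it gives

$$\big\|J_{t/k}^{\,k}(q(t))-q(2t)\big\|\le2\|q(0)\|/\sqrt k.\tag{13}$$

Choose a power of two $t_0$ for which $2\sqrt N\,t_0$ lies between $\varepsilon\|q(0)\|/6$ and $\varepsilon\|q(0)\|/3$. The speed is at most $2\sqrt N$, so $q(0)$ is within $\varepsilon\|q(0)\|/3$ of $q(t_0)$. The trajectory is at rest by the time $2^pt_0$, for some $p\le\mathrm{poly}(L)+\log_2(1/\varepsilon)$.

Start from $q(0)$. For $t=t_0,2t_0,\dots,2^{p-1}t_0$, apply $J_{t/k}$ a total of $k=\lceil(6p/\varepsilon)^2\rceil$ times. Round each iterate with error at most $\varepsilon\|q(0)\|/(3pk)$. By non-expansiveness, the initial error, the errors in (13), and the rounding errors add up to at most $\varepsilon\|q(0)\|$. The algorithm takes $pk$ steps, and stores only counters and one iterate, all of length polynomial in $L$ and $\log(1/\varepsilon)$. This proves part (c).

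Finally, choosing $\varepsilon$ with $\varepsilon\|q(0)\|\le1/3$ places the problem of part (a) in PSPACE. ∎
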